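# A short proof of global stability for capacitated Markovian transit assignment with monotone link costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian transit assignment predicts passenger flows from stochastic link choices in a time-space network. Akamatsu, Satsukawa and Oyama (2023) studied it under the network generalized extreme value (NGEV) model with strict vehicle capacities. Their main result states that, if a feasible flow exists, the equilibrium exists, is unique, and is globally asymptotically stable under a day-to-day flow dynamic. Their proof rests on strict monotonicity of the link costs. This study gives a short, self-contained proof of all three conclusions for acyclic networks with nonnegative, differentiable, monotone costs that diverge at capacity. Strictness is not needed, and the convergence is exponential. The proof applies one differential inequality three times. It uses no entropy function, convex duality, variational inequality, or fixed-point theorem. Monotonicity must be stated as a hypothesis because, contrary to a proposition of that paper, it does not follow from the boarding-queue assumptions. Under those assumptions alone, a four-station network can have two equilibria or none. A condition on on-board costs that restores monotonicity is provided.

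## 1. Introduction

On a crowded transit line, the cost of boarding a train depends on how many passengers are already in it. Passengers revise their routes and departure times from day to day in response to these costs. An equilibrium model is useful for prediction when this adjustment settles on one flow pattern, wherever it starts.

Akamatsu, Satsukawa and Oyama (2023), hereafter ASO, addressed this question for NGEV route choice. Their Theorems 6.3–6.5 assert the existence, uniqueness, and global asymptotic stability of the equilibrium. A proof has to overcome three obstacles:

1. the link costs are asymmetric, so they have no potential;
2. the flows toward which passengers adjust may exceed capacity; and
3. the feasible set is not closed, so even existence is not immediate.

This study handles all three with one inequality. Let $\mathbf C(\mathbf x)$ be the link costs at flow $\mathbf x$, and let $S(\mathbf c)$ be the total expected minimum cost at link costs $\mathbf c$. For an arbitrary *reference cost* $\mathbf u$, put

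$$U(\mathbf x,\mathbf u)=S(\mathbf u)-S(\mathbf C(\mathbf x))-(\mathbf u-\mathbf C(\mathbf x))\cdot\mathbf x .$$

When $\mathbf C$ is monotone and differentiable, a two-line calculation gives $\dot U\le -U$ along the dynamic. Taking $\mathbf u=\mathbf 0$ keeps the flows away from capacity. Letting $\mathbf u$ vary yields an equilibrium. Taking $\mathbf u$ to be the equilibrium cost yields uniqueness and stability.

One qualification is essential. ASO's proofs use their Proposition 3.1, which asserts that boarding-queue costs are strictly monotone. We show that this proposition is false, and that Theorems 6.3–6.5 fail under the boarding-queue assumptions alone. In that literal form they cannot be proved. We prove their full conclusions with monotonicity as an explicit hypothesis, in a weaker form than ASO's argument uses.

Section 2 discusses earlier work. Sections 3 and 4 specify the network, the costs, and the equilibrium. Section 5 proves the theorem, Section 6 examines monotonicity for boarding queues, and Section 7 concludes. The appendices prove the propositions of Section 6 and are not needed for the theorem.

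## 2. Related Literature

### 2.1. Markovian and schedule-based assignment models

Baillon and Cominetti (2008) analyzed Markovian traffic equilibrium through expected minimum costs. Oyama et al. (2022) developed it for the NGEV model of Daly and Bierlaire (2006). The concavity of $S$, and the fact that its gradient is the link flow, are standard in this literature; we prove both below. Yao and Zhang (2026) obtained existence and uniqueness for a broader class of Markovian models with asymmetric costs through a variational inequality in cost space.

Boarding priority is known to cause difficulties in deterministic models. Harks et al. (2024) give an example without equilibrium under departure time choice, and attribute that phenomenon to Nguyen et al. (2001). Feng et al. (2026) exhibit multiple equilibria. Our examples show that both failures also occur in ASO's smooth stochastic model.

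### 2.2. Stability analysis under monotone costs

The closest earlier result is the stability theorem of Hofbauer and Sandholm (2007, 2009) for perturbed best response dynamics in stable games. Its Lyapunov function is a duality gap, built from an entropy-like perturbation and its conjugate. The passivity approach (Fox and Shamma, 2013; Park et al., 2019) develops the same calculation further. For best response dynamics in zero-sum games, exponential decay of the duality gap appears in Harris (1998) and Hofbauer and Sorin (2006). Hough (2026) and Harks (2026) treat related Frank–Wolfe dynamics for monotone maps that are continuously differentiable on a compact convex set, a setting that excludes costs diverging at capacity.

ASO carry the Hofbauer–Sandholm function over to capacitated networks. They use an entropy program from Oyama et al. (2022), four lemmas on its conjugate, a variational inequality, and a correlation theorem from Sandholm (2010). Existence and uniqueness then require an appendix each.

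### 2.3. Contributions of the study

- **An elementary proof under monotone costs.** The whole argument consists of Lemma 4.1, Lemma 5.1, and three short steps. It replaces all the ingredients of ASO's proof listed above. Beyond calculus and compactness, it needs only local existence and continuation for ordinary differential equations. It also gives an exponential rate and covers initial states with zero flows, where the entropy is not differentiable.
- **The role of monotonicity.** Two examples show that the hypothesis cannot be omitted for boarding queues. A sufficient condition shows how it can be met.

## 3. Problem settings

### 3.1. Network and demand-feasible flows

Let $(\mathcal N,\mathcal L)$ be a finite acyclic directed network, such as a time-space network. The demand from node $i$ to destination $d\in\mathcal D$, $i\neq d$, is $q_i^d\ge0$. Each pair with positive demand is joined by a path, and $\mathcal L_d$ denotes the set of links on such paths to $d$.

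Let $X_d$ be the set of vectors $\mathbf x_d\in\mathbb R_+^{\mathcal L}$ satisfying

$$\sum_j x_{ij}^d-\sum_k x_{ki}^d=q_i^d\qquad(i\ne d).\tag{3.1}$$

By acyclicity, each such vector is a sum of path flows. Hence it vanishes outside $\mathcal L_d$, and $X_d$ is compact and convex. A *state* is a tuple $\hat{\mathbf x}=(\mathbf x_d)_d\in\hat X=\prod_dX_d$. Its aggregated flow is $\mathbf x=\sum_d\mathbf x_d$, and $X$ is the set of aggregated flows.

### 3.2. Travel costs and capacities

Fix a linear subspace $Z\subseteq\mathbb R^{\mathcal L}$ that contains $X$ and a vector $\mathbf e$ with all entries positive. ASO's formulation corresponds to $Z=\mathbb R^{\mathcal L}$. A smaller $Z$ only weakens the hypotheses below.

**Assumption 3.1.** The set $Y$ of supply-feasible flows is relatively open in $Z\cap\mathbb R_+^{\mathcal L}$. The cost function $\mathbf C:Y\to\mathbb R_+^{\mathcal L}$ is differentiable, and $\|\mathbf C(\mathbf x)\|\to\infty$ whenever $\mathbf x\in Y$ tends to a point outside $Y$.

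**Assumption 3.2** (Monotonicity). $(\mathbf C(\mathbf x)-\mathbf C(\mathbf y))\cdot(\mathbf x-\mathbf y)\ge0$ for all $\mathbf x,\mathbf y\in Y$.

The set of feasible states is $\Omega=\{\hat{\mathbf x}\in\hat X:\mathbf x\in Y\}$.

In ASO's *boarding-queue model*, each station-run pair has on-board links with flows $x_0,\dots,x_L$ and boarding-queue links with flows $z_1,\dots,z_L$, related by

$$x_l=x_{l-1}+z_l\qquad(l=1,\dots,L).\tag{3.2}$$

The $l$-th boarding-queue link costs $f_l(x_l)$, where $f_l$ is differentiable, strictly increasing, and divergent at the capacity $\mu$ of the run. On-board, access, egress, and transfer links have differentiable, strictly increasing costs of their own flows. For driving links we allow any differentiable nondecreasing cost of their own flows. All costs are nonnegative, and $Y$ consists of the flows with finite costs, that is, with every $x_l<\mu$.

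This model satisfies Assumption 3.1, both for $Z=\mathbb R^{\mathcal L}$ and for the subspace defined by (3.2). Section 6 examines Assumption 3.2.

## 4. Network GEV equilibrium assignment

### 4.1. Route choice and equilibrium

Let $\theta_i^d>0$ be the scale parameters and $\alpha_{ji}^d>0$ the allocation parameters. A link with zero allocation is unavailable to destination $d$ and is deleted from that destination's network.

For any $\mathbf c\in\mathbb R^{\mathcal L}$, the expected minimum costs and link choice probabilities on $\mathcal L_d$ are given by $s_d^d=0$ and

$$s_i^d=-\frac1{\theta_i^d}\ln\sum_{j:\,ij\in\mathcal L_d}\alpha_{ji}^d\,e^{-\theta_i^d(c_{ij}+s_j^d)},\qquad p_{ij}^d=\alpha_{ji}^d\,e^{-\theta_i^d(c_{ij}+s_j^d-s_i^d)}.\tag{4.1}$$

By acyclicity, these are well-defined smooth functions of $\mathbf c$, with $p_{ij}^d>0$ and $\sum_jp_{ij}^d=1$. The NGEV loading $\mathbf F_d(\mathbf c)\in X_d$ places the flow $n_i^dp_{ij}^d$ on link $ij\in\mathcal L_d$, where

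$$n_i^d=q_i^d+\sum_{k:\,ki\in\mathcal L_d}n_k^dp_{ki}^d>0\tag{4.2}$$

is the flow through node $i$. Write $\mathbf F=\sum_d\mathbf F_d$ and $S=\sum_{d,i}q_i^ds_i^d$.

**Definition 4.1.** An *NGEV equilibrium* is a state $\hat{\mathbf x}^*\in\Omega$ with $\mathbf x_d^*=\mathbf F_d(\mathbf C(\mathbf x^*))$ for all $d$.

This is ASO's equilibrium, in the form they call [FP-D].

### 4.2. Properties of the expected minimum cost

Define

$$B(\mathbf u,\mathbf c)=S(\mathbf c)+\mathbf F(\mathbf c)\cdot(\mathbf u-\mathbf c)-S(\mathbf u).$$

**Lemma 4.1.**

(i) For each $\mathbf w\in X$, the function $\mathbf c\mapsto\mathbf c\cdot\mathbf w-S(\mathbf c)$ is bounded below.

(ii) $B\ge0$ and $\nabla S=\mathbf F$.

(iii) For each $\mathbf c$ there is a constant $M$ such that $\|\mathbf F_d(\mathbf u)-\mathbf F_d(\mathbf c)\|\le M\sqrt{B(\mathbf u,\mathbf c)}$ for all $\mathbf u$ and $d$.

**Proof.** By (4.1), $c_{ij}+s_j^d-s_i^d=\ln(\alpha_{ji}^d/p_{ij}^d)/\theta_i^d$. Write $\mathbf w=\sum_d\mathbf w_d$ with $\mathbf w_d\in X_d$, multiply by $w_{ij}^d$, and sum over $d$ and $ij\in\mathcal L_d$. By (3.1), the terms in $s$ add up to $-S(\mathbf c)$, so

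$$\mathbf c\cdot\mathbf w-S(\mathbf c)=\sum_{d,ij}\frac{w_{ij}^d}{\theta_i^d}\ln\frac{\alpha_{ji}^d}{p_{ij}^d(\mathbf c)}.\tag{4.3}$$

Since $p_{ij}^d\le1$, this proves (i).

Now fix $\mathbf w_d=\mathbf F_d(\mathbf c)$ and subtract (4.3) from the same identity at $\mathbf u$:

$$B(\mathbf u,\mathbf c)=\sum_{d,ij}\frac{n_i^d(\mathbf c)}{\theta_i^d}\,p_{ij}^d(\mathbf c)\ln\frac{p_{ij}^d(\mathbf c)}{p_{ij}^d(\mathbf u)}\ \ge\ \sum_{d,ij}\frac{n_i^d(\mathbf c)}{2\theta_i^d}\bigl(p_{ij}^d(\mathbf c)-p_{ij}^d(\mathbf u)\bigr)^2.\tag{4.4}$$

The inequality uses $a\ln(a/b)\ge(a-b)+\frac12(a-b)^2$ for $a,b\in(0,1]$, which follows from Taylor's theorem in $a$. The linear terms sum to zero at each node.

Thus $B(\cdot,\mathbf c)$ is nonnegative and vanishes at $\mathbf c$. Its gradient there, $\mathbf F(\mathbf c)-\nabla S(\mathbf c)$, is therefore zero, proving (ii). Finally, (4.2) and acyclicity make $\mathbf F_d$ a polynomial in the probabilities, hence a Lipschitz function of them on the unit cube. The weights in (4.4) are positive and independent of $\mathbf u$, so (iii) follows. ∎

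## 5. Global stability of equilibrium

Assumptions 3.1 and 3.2 are in force throughout this section.

### 5.1. Day-to-day dynamics

ASO's *NGEV Dynamic-D* is the following system on $\Omega$:

$$\dot{\mathbf x}_d(t)=\mathbf F_d(\mathbf c(t))-\mathbf x_d(t)\quad(d\in\mathcal D),\qquad\mathbf c(t)=\mathbf C(\mathbf x(t)).\tag{5.1}$$

Its rest points are the equilibria, and its integral form is

$$\mathbf x_d(t)=e^{-t}\mathbf x_d(0)+\int_0^te^{\tau-t}\,\mathbf F_d(\mathbf c(\tau))\,\mathrm d\tau.\tag{5.2}$$

We use two standard facts (Hartman, 1964, Chapter II). A continuous vector field on an open set has a maximal solution from every point. A maximal solution that stays in a compact subset of that set is defined for all $t\ge0$.

To apply them, extend (5.1) to an open neighborhood of $\Omega$ by evaluating the costs at the nearest point of $\hat X$. The right side of (5.2) is a convex combination of points of $X_d$. A solution starting in $\Omega$ therefore stays in $\hat X$, where the extension has no effect. Uniqueness of solutions is not needed.

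### 5.2. A family of Lyapunov-type functions

For $\mathbf x\in Y$ and $\mathbf u\in\mathbb R^{\mathcal L}$, let

$$U(\mathbf x,\mathbf u)=S(\mathbf u)-S(\mathbf C(\mathbf x))-(\mathbf u-\mathbf C(\mathbf x))\cdot\mathbf x.$$

**Lemma 5.1.** For every fixed $\mathbf u$, every solution of (5.1) satisfies

$$U(\mathbf x(t),\mathbf u)\le e^{-t}\,U(\mathbf x(0),\mathbf u)\tag{5.3}$$

as long as it is defined.

**Proof.** Apply Assumption 3.2 to $\mathbf x(t+h)$ and $\mathbf x(t)$, divide by $h^2$, and let $h\to0$. This gives $\dot{\mathbf c}\cdot\dot{\mathbf x}\ge0$. Since $\nabla S=\mathbf F$ and $\dot{\mathbf x}=\mathbf F(\mathbf c)-\mathbf x$,

$$\begin{aligned}\dot U&=-\dot{\mathbf c}\cdot\dot{\mathbf x}-(\mathbf u-\mathbf c)\cdot(\mathbf F(\mathbf c)-\mathbf x),\\ \dot U+U&=-\dot{\mathbf c}\cdot\dot{\mathbf x}-B(\mathbf u,\mathbf c)\le0.\end{aligned}$$

Hence $e^tU$ is nonincreasing. ∎

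### 5.3. Remarks on the origin of the argument

For a single destination, convex duality identifies $\sup_{\mathbf u}U(\mathbf x,\mathbf u)$ with the Lyapunov function that ASO adapt from Hofbauer and Sandholm (2007, 2009). The calculation producing $-\dot{\mathbf c}\cdot\dot{\mathbf x}$ is due to the latter authors. Our simplification is to omit the supremum. The entropy enters only through that operation, and each member of the family already satisfies (5.3).

Other ingredients also have precedents. The form of $U$ resembles the Lur'e-type functions behind the Popov criterion (Khalil, 2002, Chapter 7). Gao and Pavel (2018) use the logit case of the Bregman divergence $B$ for a different, score-based dynamic. Below, the test point in Step 1 is the usual device for bounding a monotone map (cf. Rockafellar, 1969), and Step 2 follows ASO's plan of finding the equilibrium as a limit point of a trajectory. No result from these works is used.

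### 5.4. Existence, uniqueness, and stability

**Theorem 5.1.** Suppose that Assumptions 3.1 and 3.2 hold and that $X\cap Y\ne\emptyset$. Then there is exactly one NGEV equilibrium $\hat{\mathbf x}^*$, and it is globally asymptotically stable on $\Omega$ under (5.1).

More precisely, let $\mathbf c^*=\mathbf C(\mathbf x^*)$. There is a constant $M$ such that every maximal solution starting in $\Omega$ is defined and remains in $\Omega$ for all $t\ge0$, and satisfies

$$\|\mathbf x_d(t)-\mathbf x_d^*\|\le e^{-t/2}\Bigl(\|\mathbf x_d(0)-\mathbf x_d^*\|+2M\sqrt{U(\mathbf x(0),\mathbf c^*)}\Bigr)\qquad(d\in\mathcal D).\tag{5.4}$$

**Proof.**

*Step 1 ($\mathbf u=\mathbf 0$): solutions stay away from capacity.* Take any maximal solution and put $\mathbf x^0=\mathbf x(0)$. Along it, $\mathbf c\cdot\mathbf x-S(\mathbf c)$ is bounded above by (5.3), while $\mathbf c\cdot\mathbf x^0-S(\mathbf c)$ is bounded below by Lemma 4.1(i). Hence, for some constant $K_1$,

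$$\mathbf c\cdot(\mathbf x-\mathbf x^0)\le K_1.$$

Choose $\delta>0$ with $\mathbf w=\mathbf x^0+\delta\mathbf e\in Y$. Monotonicity and the boundedness of $X$ give a constant $K_2$ with

$$\mathbf c\cdot(\mathbf x-\mathbf w)\ge\mathbf C(\mathbf w)\cdot(\mathbf x-\mathbf w)\ge-K_2.$$

Subtracting yields $\delta\,\mathbf c\cdot\mathbf e\le K_1+K_2$. Since $\mathbf c\ge\mathbf 0$ and $\mathbf e$ has positive entries, $\mathbf c(t)$ is bounded. By Assumption 3.1, the solution stays in a compact subset of $\Omega$, so it is defined for all $t\ge0$.

*Step 2 ($\mathbf u$ arbitrary): existence.* As $\Omega\ne\emptyset$, Step 1 provides a solution and times $t_k\to\infty$ with $\mathbf x(t_k)\to\mathbf x^*\in X\cap Y$. Put $\mathbf c^*=\mathbf C(\mathbf x^*)$. Passing to the limit in (5.3) gives

$$U(\mathbf x^*,\mathbf u)\le0=U(\mathbf x^*,\mathbf c^*)\qquad\text{for every }\mathbf u.$$

The gradient of $U(\mathbf x^*,\cdot)$ therefore vanishes at $\mathbf c^*$, which means $\mathbf F(\mathbf c^*)=\mathbf x^*$. Thus $\mathbf x_d^*=\mathbf F_d(\mathbf c^*)$ defines an equilibrium.

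*Step 3 ($\mathbf u=\mathbf c^*$): stability and uniqueness.* Along any solution, monotonicity gives

$$U(\mathbf x,\mathbf c^*)=B(\mathbf c,\mathbf c^*)+(\mathbf c-\mathbf c^*)\cdot(\mathbf x-\mathbf x^*)\ge B(\mathbf c,\mathbf c^*)\ge0.$$

Let $M$ be the constant of Lemma 4.1(iii) at $\mathbf c^*$. Then (5.3) implies

$$\|\mathbf F_d(\mathbf c(t))-\mathbf x_d^*\|\le Me^{-t/2}\sqrt{U(\mathbf x(0),\mathbf c^*)}.$$

Inserting this into (5.2) proves (5.4), so every solution converges to $\hat{\mathbf x}^*$. The function $U(\cdot,\mathbf c^*)$ is continuous and vanishes at $\mathbf x^*$, so (5.4) also gives Lyapunov stability. Finally, any equilibrium is a constant solution and must therefore equal $\hat{\mathbf x}^*$. ∎

**Remark.** ASO also consider the cost dynamic $\dot{\mathbf c}=\mathbf Q[\mathbf F(\mathbf c)-\mathbf C^{-1}(\mathbf c)]$. Suppose that $\mathbf C$ is strictly monotone and $\mathbf Q$ is symmetric positive definite. (Their further condition $\mathbf Q\mathbf 1=\mathbf 0$ contradicts definiteness and is omitted.) For $\mathbf c\ne\mathbf c^*$, the time derivative of $\frac12(\mathbf c-\mathbf c^*)\cdot\mathbf Q^{-1}(\mathbf c-\mathbf c^*)$ is

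$$-B(\mathbf c,\mathbf c^*)-B(\mathbf c^*,\mathbf c)-(\mathbf c-\mathbf c^*)\cdot(\mathbf C^{-1}(\mathbf c)-\mathbf x^*)<0.$$

This gives a strict Lyapunov function on $\mathbf C(Y)$. We make no claim that solutions of the cost dynamic remain in that set.

## 6. Monotonicity and boarding queues

ASO's Lemma 3.1 and Proposition 3.1 infer positive definiteness of the cost Jacobian from its being triangular with a positive diagonal. This inference is invalid. For two consecutive boarding-queue links,

$$\begin{pmatrix}2&-1\end{pmatrix}\begin{pmatrix}f_1'&0\\ f_2'&f_2'\end{pmatrix}\begin{pmatrix}2\\-1\end{pmatrix}=4f_1'(x_1)-f_2'(x_2).$$

For fixed $x_1$, this is negative at some $x_2$ near $\mu$, because $f_2'$ is unbounded there. The next proposition shows that no other argument can close the gap.

**Proposition 6.1.** There are instances of the boarding-queue model with four stations, one destination, logit route choice, and $X\cap Y\neq\emptyset$ of each of the following kinds:

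(a) Every demand-feasible flow is within capacity, and there are at least two equilibria. In particular, none is globally asymptotically stable.

(b) There is no equilibrium, and every maximal solution of (5.1) reaches capacity in finite time.

**Proof.** See Appendix A. ∎

In both instances, passengers with priority impose a cost that they scarcely feel. Monotonicity is restored when on-board crowding costs rise steeply enough. Let $g_l$ be the cost of the $l$-th on-board link, which need only be defined on $[0,\mu)$.

**Proposition 6.2.** In the boarding-queue model, let $Z$ be the subspace defined by (3.2). Suppose that each station-run pair has a constant $\gamma>0$ such that, on $[0,\mu)$,

$$g_0'\ge\gamma,\qquad g_l'\ge\gamma+\frac{(f_l')^2}{4\gamma}\quad(l=1,\dots,L).$$

Then Assumption 3.2 holds, so Theorem 5.1 applies whenever $X\cap Y\ne\emptyset$.

**Proof.** See Appendix B. ∎

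For example, $f_l(x)=(\mu-x)^{-1}$ and $g_l(x)=x+\frac1{12}(\mu-x)^{-3}$ satisfy the condition with $\gamma=1$. The condition is restrictive, since it forces on-board costs to diverge at capacity as well.

## 7. Concluding remarks

This study derived the existence, uniqueness, and global stability of the capacitated NGEV equilibrium from the single inequality (5.3), given a feasible flow and Assumptions 3.1 and 3.2. Keeping the reference cost fixed removes the need for entropy and duality, and gives exponential convergence with no further work.

For boarding queues, monotonicity is a real restriction and must be checked for the cost functions at hand. It remains to determine which timetables give a unique, globally stable equilibrium when on-board costs stay bounded at capacity.

## Appendix A. Proof of Proposition 6.1

Consider three runs, each with one boarding-queue link per departure:

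| Run | Stops | Timing |
|---|---|---|
| I | 1, 2, 3 | |
| II | 1, 3, 4 | leaves station 3 after run I arrives |
| III | 2, 4 | leaves station 2 before run I arrives |

Stations 1 and 2 each send 12 passengers to one destination at station 4. From station $k\in\{1,2\}$, a flow $y_k$ takes run I and transfers to run II at station 3. The remaining $12-y_k$ passengers take the direct run, II or III respectively. These are the only routes, so $(y_1,y_2)\in[0,12]^2$ parametrizes $X$ affinely.

Boarding run I at station 2 costs $f(y_1+y_2)$. Boarding run II at station 3 costs $h(12+y_2)$, because $y_1+y_2$ passengers join the $12-y_1$ already on board. The functions $f$ and $h$ are chosen below.

Set all scale parameters to 1 and take any admissible positive allocation parameters. By (4.1), the probability of a route is proportional to $e^{-\text{route cost}}$ times the product of its allocation parameters. Each route has its own access link, so adding nonnegative constants to the access costs cancels the differences between these products.

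Apart from those constants, give every other boarding-queue link the cost $\varepsilon/(\mu-x)$ and every remaining link the cost $\varepsilon x$. The other boarding-queue links have loads at most 12, and all capacities will be at least 13.

Let $\rho_k(y_1,y_2)$ be the sum of these $\varepsilon$-terms on the transfer route from station $k$, minus their sum on the direct route. It does not depend on $f$ or $h$. Fix $\varepsilon>0$ so small that $|\rho_k|\le0.1$ on $[0,12]^2$. The dynamic becomes

$$\dot y_1=\frac{12}{1+e^{h(12+y_2)+\rho_1}}-y_1,\qquad \dot y_2=\frac{12}{1+e^{f(y_1+y_2)+h(12+y_2)+\rho_2}}-y_2.\tag{A.1}$$

(a) Let every capacity be 25, so that $X\subset Y$. The points $(5,1)$ and $(3,2)$ are both rest points of (A.1) exactly when

$$\begin{aligned}h(13)&=\ln\tfrac75-\rho_1(5,1),& f(6)&=\ln\tfrac{55}7+(\rho_1-\rho_2)(5,1),\\ h(14)&=\ln3-\rho_1(3,2),& f(5)&=\ln\tfrac53+(\rho_1-\rho_2)(3,2).\end{aligned}$$

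Since $|\rho_k|\le0.1$, these prescribed values satisfy

$$0<h(13)<0.5<h(14),\qquad 0<f(5)<1<f(6).$$

They can therefore be interpolated by positive, smooth, strictly increasing functions on $[0,25)$ that diverge at 25. The resulting instance has two distinct equilibria.

(b) Repeat the construction without run III. Then $y_2=12$, and only the first equation of (A.1) remains. Give runs I and II the capacities 13 and 25. Take any admissible $f$, and any admissible $h$ with $h(24)\le0.1$. The feasible states are exactly those with $0\le y_1<1$. On this nonempty set,

$$\dot y_1>\frac{12}{1+e^{0.2}}-1>4.$$

Hence there is no rest point, and every maximal solution reaches the capacity of run I by time $1/4$. ∎

## Appendix B. Proof of Proposition 6.2

The set $Y$ is convex. By the mean value theorem, it suffices to show that the quadratic form of the Jacobian of $\mathbf C$ is nonnegative on $Z$.

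Consider a direction in $Z$ that changes the on-board flows of a station-run pair by $\xi_0,\dots,\xi_L$. By (3.2), it changes $z_l$ by $\xi_l-\xi_{l-1}$. The pair contributes

$$\sum_{l=0}^Lg_l'\,\xi_l^2+\sum_{l=1}^Lf_l'\,\xi_l(\xi_l-\xi_{l-1})\ \ge\ \sum_{l=1}^L\gamma\Bigl(\xi_{l-1}-\frac{f_l'}{2\gamma}\,\xi_l\Bigr)^2\ \ge\ 0,$$

where we used $f_l'\ge0$ and the assumed bounds on $g_l'$. Every other link has a nondecreasing cost of its own flow and contributes a nonnegative term. ∎
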